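\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Bit Lower Bounds for Sketched SVD:\\ Spectral Features from Arbitrary Sensor Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ sensors holds one column of an $N\times n$ integer matrix of rank at most $k$, with entries bounded by $M$. Run with a random sign matrix, the sketched SVD of Gilbert, Park and Wakin recovers all singular values to relative error $\epsilon$ from one message of $O(k\epsilon^{-2}\log(MN))$ bits per sensor. We ask whether a nonlinear encoding can do better.

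Let $k\ge2$, let $\epsilon$ be below an absolute constant, and let $N\ge Ck/\epsilon^2$ for an absolute constant $C$. We prove that every one-round protocol that estimates the single number $\sigma_k$ needs, on average over the sensors,
\[
\Omega\left(\frac{k}{\epsilon^{2}}\log\frac{MN\epsilon^2}{k}\right)
\]
bits per sensor. The sketched SVD is therefore optimal up to a constant factor, word length included, whenever also $MN\ge(k/\epsilon^2)^2$. The result follows from a two-party one-way lower bound, so it also applies to one-pass streams without deletions. For the largest singular value of an $N\times k$ matrix the one-way bound is $\Omega(k^2/\epsilon^2)$ bits. Finally, for large $k$, we show that $k$ sensors with unlimited interaction need $\Omega(k^2/\epsilon^2)$ bits in total to find the leading right singular vector to within $\epsilon$, even when its relative gap is constant.
\end{abstract}

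\section{Introduction}

Let $X$ be an $N\times n$ data matrix of rank at most $k$ whose columns are recorded by $n$ separate sensors. Its singular values $\sigma_j$ and right singular vectors $v_j$ describe how the recordings are correlated. No sensor can compute them alone, and when $N$ is large it is expensive to move the recordings to one place.

Gilbert, Park and Wakin~\cite{GPW} proposed that all sensors apply the same random $m\times N$ matrix $\Phi$ and that a central node take the SVD of $Y=\Phi X$. With $m$ about $k/\epsilon^2$, every singular value is preserved to relative error $\epsilon$, however small it is. Every well separated right singular vector is preserved to error $O(\epsilon)$. Their stated purpose was to keep the sensors' communication low.

It is known that this many \emph{linear measurements} are necessary~\cite{NN,LW}. That does not settle the question of communication. A sensor may inspect its whole column and encode it in any way it likes. It might also need only a few bits of each measurement, where the sketch spends a full word. There appears to be room for such savings, because the sketch contains about $nk/\epsilon^2$ numbers and the spectrum contains $k$.

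Our main result, Theorem~\ref{thm:oneway}, rules out both savings for one-round protocols, provided $\epsilon$ is small and $N\ge Ck/\epsilon^2$. For entries bounded by $M$, an estimate of $\sigma_k$ alone costs $\Omega(k\epsilon^{-2}\log(MN\epsilon^2/k))$ bits per sensor. When $N$ is of order $k/\epsilon^2$, this is a constant fraction of the raw data. When $MN\ge(k/\epsilon^2)^2$, it is a constant fraction of the sketch. Theorem~\ref{thm:interactive} drops the restriction to one round. It shows that for the leading singular vector of a matrix with $k$ columns and entries in $\{-1,0,1\}$, interaction saves at most a factor $O(\log N)$.

The difficulty in Theorem~\ref{thm:oneway} is that the output is a single number, so we cannot argue that it reveals many bits of the input. We instead plant a weak rank-one correlation between two halves of the columns, in random directions that neither half is told. The correlation moves a singular value. We show that, given a short message about the first half, the second half still looks uniformly random. The proof is a second moment calculation. An arbitrary message can spoil the second moment by favoring a few directions, so we first remove those directions greedily and show that little probability is lost.

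Section~2 defines the models and Section~3 reviews earlier work. Section~4 states and proves the lower bounds, and Section~5 applies them to streams.

\section{Problem Setup}

Throughout, $2\le k\le n$, and $X$ is an $N\times n$ integer matrix of rank at most $k$ with entries in $[-M,M]$, where $M\ge1$. Its largest $k$ singular values are $\sigma_1\ge\dots\ge\sigma_k\ge0$. As in~\cite{GPW}, an estimate $\sigma'\ge0$ of $\sigma_j$ is \emph{$\epsilon$-accurate} if
\[
(1-\epsilon)\sigma_j^2\le\sigma'^2\le(1+\epsilon)\sigma_j^2 .
\]

\begin{definition}
In each of the following models, all parties see a shared random string $\omega$ and have unlimited computing power.
\begin{enumerate}
\item In a \emph{one-round} protocol, sensor $i$ sends a string of $b_i$ bits, determined by its column and $\omega$, to a central node, which produces the output.
\item In a \emph{one-way} protocol, $n=k$. Alice holds the first $\lfloor k/2\rfloor$ columns and sends a string of $S$ bits to Bob. Bob holds the other columns and produces the output.
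\item In an \emph{interactive} protocol, $n=k$. The sensors write at most $S$ bits in total on a public board. The board and $\omega$ determine who writes the next bit and, at the end, the output.
\end{enumerate}
Success probabilities are over $\omega$ and must hold for every fixed admissible $X$.
\end{definition}

The third model includes protocols in which a central node sends the sensors unlimited feedback for free.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $D(\cdot\|\cdot)$ for relative entropy and $\TV$ for total variation distance. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. We use the following standard estimate several times.

\begin{lemma}[{\cite[Theorem 5.39 and Remark 5.40]{V}}]\label{lem:cov}
Let $Z$ have $m$ i.i.d.\ rows in $\real^d$, with second moment matrix $\Sigma$ and subgaussian norm bounded by an absolute constant. If $\lambda\ge0$ and $m\ge d+\lambda$, then $\|Z^TZ/m-\Sigma\|\le C\sqrt{(d+\lambda)/m}$ with probability at least $1-2e^{-\lambda}$. If $m\ge d$, then $\E\|Z^TZ/m-\Sigma\|\le C\sqrt{d/m}$.
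\end{lemma}

Let us record what the sketched SVD costs. Give $\Phi$ independent entries $\pm1/\sqrt m$. By Lemma~\ref{lem:cov}, with $m=O(\epsilon^{-2}(k+\log(1/\delta)))$ rows, $\Phi$ preserves all squared norms in the column span of $X$ within a factor $1\pm\epsilon$, with probability $1-\delta$. This is the only property of $\Phi$ that the analysis in~\cite{GPW} uses. The entries of $\sqrt m\,\Phi X$ are integers of magnitude at most $MN$. Each sensor therefore sends
\begin{equation}\label{eq:upper}
O\big(\epsilon^{-2}(k+\log(1/\delta))\log(MN)\big)\ \text{bits}.
\end{equation}

\section{Related Work}

\subsection{Bounds on the Number of Measurements}

Nelson and Nguyen~\cite{NN} proved that an oblivious subspace embedding needs $\Omega(k/\epsilon^2)$ rows. Li and Woodruff~\cite{LW} proved that any real linear sketch of an $N\times k$ matrix, with $N\ge k/\epsilon^2$, needs $\Omega(k^2/\epsilon^2)$ measurements to estimate $\sigma_1$, whatever the decoder. This is the closest predecessor of Theorem~\ref{thm:oneway}. Like them, we plant a random rank-one signal and bound a truncated second moment. Their calculation uses the fact that a linear image of a Gaussian matrix is Gaussian, and nothing of the kind is available for an arbitrary message.

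\subsection{Bounds on the Number of Bits}

Clarkson and Woodruff~\cite{CW} gave streaming lower bounds for matrix products, regression and low-rank approximation, and an $\Omega(k^2)$ bound for deciding rank. Kane, Nelson and Woodruff~\cite{KNW} obtained the product of $\epsilon^{-2}$ and the word length for the norm of a single vector, which corresponds to constant $k$ here. Both papers gain the word length by stacking instances at geometric scales and revealing the larger scales to the receiver. We borrow this device. The plan of showing that the receiver's input stays nearly uniform after a short message is familiar from Gavinsky et al.~\cite{GKKRW}.

Recent theorems transfer lower bounds from real sketches to integer sketches~\cite{GLWYZ}, and from those to turnstile algorithms on streams of polynomial length~\cite{JLY}. Yang~\cite{Y} combines them to obtain bit bounds for Schatten norms. These transfers need an algorithm that tolerates many large updates which later cancel. They do not apply to a sensor that sees its final column, or to a stream in which each entry arrives once.

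\subsection{Distributed Estimation of Correlations}

Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} showed that two parties need $\Theta(\epsilon^{-2})$ bits to estimate one correlation, building on Liu, Cuff and Verd\'u~\cite{LCV}. Rahmani, Yassaee and Aref~\cite{RYA} proved bounds of order $k^2/\epsilon^2$ for estimating an \emph{entire} covariance or cross-covariance matrix whose coordinates are split among agents. That output has order $k^2$ parameters, and their bounds do not imply one for a single singular value or vector.

Our interactive bound uses two inequalities from~\cite{HLPS,LCV}. It combines them with a many-party contraction argument in the spirit of Braverman et al.~\cite{BGMNW}. For comparison, Woodruff and Zhang~\cite{WZ} proved bounds of order $k/\epsilon^2$, up to logarithms, for the norm of a sum of vectors held by $k$ sites.

\section{Main Results}

\subsection{Lower Bounds}

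\begin{theorem}\label{thm:oneway}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $k\ge2$, $0<\epsilon\le\epsilon_0$, $M\ge1$ and $N\ge Ck/\epsilon^2$. Consider a one-way protocol with an $S$-bit message.
\begin{enumerate}
\item (Largest singular value) If it gives an $\epsilon$-accurate estimate of $\sigma_1$ with probability at least $2/3$, then $S\ge ck^2/\epsilon^2$.
\item (Smallest singular value) If it gives an $\epsilon$-accurate estimate of $\sigma_k$ with probability at least $2/3$, then
\[
S\ge\frac{ck^2}{\epsilon^2}\log\frac{MN\epsilon^2}{k}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}: See Section~\ref{sec:proof1}.

\begin{corollary}\label{cor:sensors}
Let $k,\epsilon,M,N$ be as in Theorem~\ref{thm:oneway} and let $n\ge k$. Every one-round protocol that gives an $\epsilon$-accurate estimate of $\sigma_k$ with probability at least $2/3$ satisfies
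\[
\frac1n\sum_{i=1}^n b_i\ge\frac{ck}{\epsilon^2}\log\frac{MN\epsilon^2}{k}.
\]
If $MN\ge(k/\epsilon^2)^2$, the least possible average message length is $\Theta(k\epsilon^{-2}\log(MN))$, and the sketched SVD attains it.
\end{corollary}

\begin{proof}
Let Alice simulate the $\lfloor k/2\rfloor$ sensors with the shortest messages. Bob simulates the central node and all other sensors, giving zero columns to $n-k$ of them. Alice sends at most $(k/2n)\sum_ib_i$ bits, so Statement~2 gives the inequality. If $MN\ge(k/\epsilon^2)^2$, then $MN\epsilon^2/k\ge\sqrt{MN}$, and the bound matches~\eqref{eq:upper}.
\end{proof}

\begin{theorem}\label{thm:interactive}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $k\ge C$, $0<\epsilon\le\epsilon_0$ and $M=1$. Consider an interactive protocol that writes at most $S$ bits.
\begin{enumerate}
\item (Leading singular vector) Let $N\ge Ck/\epsilon^2$. Suppose that for every nonzero $X$ with $\sigma_1^2\ge1.1\,\sigma_2^2$, the output is within distance $\epsilon$ of $v_1$ or $-v_1$ with probability at least $2/3$. Then $S\ge ck^2/\epsilon^2$.
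\item (Largest singular value, high confidence) Let $0<\delta\le1/10$ and $N\ge C(k+\log(1/\delta))/\epsilon^2$. Suppose that the output is an $\epsilon$-accurate estimate of $\sigma_1$ with probability at least $1-\delta$. Then $S\ge ck\log(1/\delta)/\epsilon^2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}: See Section~\ref{sec:proof2}.

By~\eqref{eq:upper}, the sketched SVD is within a factor $O(\log N)$ of Statement~1. It is within the same factor of Statement~2 when $\delta\le e^{-k}$. Note that the sketch reaches failure probability $e^{-k}$ at only a constant factor more than its cost for failure probability $1/3$.

\subsection{Proof of Theorem~\ref{thm:oneway}}\label{sec:proof1}

\subsubsection{Hiding a Rank-One Correlation}

Let $\U$ be the uniform distribution on $\{\pm1\}^{m\times r}$, and let $T=\{\pm r^{-1/2}\}^r$, a set of unit vectors. Fix $\rho\in(0,1)$. For $A\in\{\pm1\}^{m\times r}$ and $s,t\in T$, let $P_{A,s,t}$ be the law of a matrix $B\in\{\pm1\}^{m\times r}$ with independent entries and
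\[
\E B=\rho\,Ast^T .
\]
This is well defined, since the entries of $Ast^T$ lie in $[-1,1]$. For a distribution $\mu$ on sign matrices, let $P_\mu$ be the average of $P_{A,s,t}$ over independent $A\sim\mu$ and uniform $s,t\in T$. Later, $\mu$ will be Bob's posterior for a matrix held by Alice.

The next theorem is the core of the proof. The parameter $K$ measures the strength of the correlation. When $K$ is large, the correlation is easy to detect from $A$ and $B$ together.

\begin{theorem}\label{thm:hide}
For every $K\ge1$ there are $\alpha,R>0$ with the following property. Suppose that $m\ge Rr$ and $\rho^2m\le Kr$. Suppose that $\mu$ is supported on $\{A:\|A\|\le2\sqrt m\}$ and that $\mu(A)\le e^{\alpha mr}\,\U(A)$ for all $A$. Then $\TV(P_\mu,\U)\le1/100$.
\end{theorem}

We need two concentration inequalities. The first is convex concentration, rescaled to $[-1,1]$, and the second is the Hanson--Wright inequality.

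\begin{lemma}[{\cite[Theorem 6.10]{BLM}, \cite{RV}}]\label{lem:conc}
Let $\xi,\xi'$ be independent uniform sign vectors and let $\lambda>0$.
\begin{enumerate}
\item If $f$ is convex and $\Lambda$-Lipschitz, then $\Pr[f(\xi)>\E f(\xi)+\lambda]\le e^{-\lambda^2/(8\Lambda^2)}$.
\item For any matrix $W$, $\Pr[|\xi^TW\xi'|>\lambda]\le2\exp\big(-c\min\{\lambda^2/\|W\|_F^2,\ \lambda/\|W\|\}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Let $\eta\in(0,1)$ be a small number, depending only on $K$, to be fixed at the end. Put
\[
\alpha=\frac{\eta^4}{256},\qquad R=\frac{8K^2+\log(2/\eta)}{\alpha},\qquad\beta=\eta e^{-8K^2r}.
\]
The assumption $m\ge Rr$ gives
\begin{equation}\label{eq:params}
\log(2/\beta)\le\alpha m,\qquad e^{-\alpha mr}\le\beta,\qquad r\le\eta m/4 .
\end{equation}

Let $p_{A,s,t}(B)=\prod_{i,j}(1+\rho(As)_it_jB_{ij})$ be the density of $P_{A,s,t}$ with respect to $\U$. Then
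\[
\E_{\U}[p_{A,s,t}\,p_{A',s',t'}]=\prod_{i,j}\big(1+\rho^2(As)_i(A's')_it_jt'_j\big)\le\exp\big(\rho^2\langle As,A's'\rangle\langle t,t'\rangle\big).
\]
For independent uniform $t,t'$ we have $\E e^{\lambda\langle t,t'\rangle}\le e^{\lambda^2/(2r)}$. Writing $q=\langle As,A's'\rangle/m$, we obtain
\begin{equation}\label{eq:kernel}
\E_{t,t'}\E_{\U}[p_{A,s,t}\,p_{A',s',t'}]\le e^{K^2rq^2/2}.
\end{equation}
On the support of $\mu$ we have $|q|\le4$, so the right side is at most $e^{8K^2r}$. Let $\nu$ be the law of $(A,s)$, with $A\sim\mu$ and $s$ uniform and independent. We now control $q$ for two independent samples from $\nu$.

\medskip\noindent\emph{Step 1: removing favored directions.}
For $y\in\real^m$ with $\|y\|\le2\sqrt m$, let
\[
\mathcal C_y=\{(A,s):|\langle As,y\rangle|>\eta m\}.
\]
Start with $\G$ equal to the set of all pairs $(A,s)$. As long as some such $y$ has $\nu(\G\cap\mathcal C_y)>\beta$, remove $\mathcal C_y$ from $\G$. The process stops after using a set $\mathcal Y$ of at most $1/\beta$ vectors, and then
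\begin{equation}\label{eq:caps}
\nu(\G\cap\mathcal C_y)\le\beta\quad\text{whenever }\|y\|\le2\sqrt m .
\end{equation}
We claim that $\nu(\G)\ge1-2\eta$. We may assume that $\mathcal Y$ is nonempty. Define
\[
f(A)=\E_s\max_{y\in\mathcal Y}|\langle As,y\rangle| .
\]
This is a seminorm on real matrices, and $f(A)\le2\sqrt m\,\E_s\|As\|\le2\sqrt{m/r}\,\|A\|_F$. Hence $f$ is convex and $2\sqrt{m/r}$-Lipschitz. For fixed $s,y$ and $A\sim\U$, the variable $\langle As,y\rangle$ is a weighted sum of independent signs with variance at most $4m$. The usual bound on a maximum of subgaussian variables and~\eqref{eq:params} give
\[
\E_{\U}f\le\sqrt{8m\log(2/\beta)}\le\eta^2m/2 .
\]
By Lemma~\ref{lem:conc}, $\U(f>\eta^2m)\le e^{-\eta^4mr/128}=e^{-2\alpha mr}$. Thus $\mu(f>\eta^2m)\le e^{-\alpha mr}\le\eta$. If $f(A)\le\eta^2m$, Markov's inequality shows that $(A,s)\notin\G$ for at most an $\eta$ fraction of $s\in T$. This proves the claim.

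\medskip\noindent\emph{Step 2: two samples from $\mu$ are nearly orthogonal.}
Fix $A'$ in the support of $\mu$. The function $A\mapsto\|A^TA'\|_F$ is convex and $2\sqrt m$-Lipschitz. Its mean square under $\U$ is $mr^2$, so by~\eqref{eq:params} its mean is at most $m\sqrt{\eta r}/2$. By Lemma~\ref{lem:conc}, it exceeds $m\sqrt{\eta r}$ with $\U$-probability at most $e^{-\eta mr/128}\le e^{-2\alpha mr}$. So for independent $A,A'\sim\mu$, the matrix $W=A^TA'/m$ satisfies
\begin{equation}\label{eq:frob}
\Pr\big[\|W\|_F^2>\eta r\big]\le e^{-\alpha mr}\le\beta .
\end{equation}

\medskip\noindent\emph{Step 3: small values of $q$.}
Fix $A,A'$ with $\|W\|\le4$ and $\|W\|_F^2\le\eta r$, and let $s,s'$ be independent and uniform. Since $q=s^TWs'$, Lemma~\ref{lem:conc} gives, for $0<\lambda\le\eta$,
\[
\Pr[|q|>\lambda]\le2\exp\big(-cr\min\{\lambda^2/\eta,\ \lambda/4\}\big)\le2e^{-cr\lambda^2/(4\eta)} .
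\]
Therefore $\zeta=rq^2\,\mathbf 1\{|q|\le\eta\}$ satisfies $\Pr[\zeta>x]\le2e^{-cx/(4\eta)}$ for every $x\ge0$. If $K^2\eta\le c/4$, integrating this tail bound yields
\begin{equation}\label{eq:mgf}
\E_{s,s'}\,e^{K^2\zeta/2}\le1+CK^2\eta .
\end{equation}

\medskip\noindent\emph{Step 4: the second moment.}
Let $p=\E_{(A,s)\sim\nu,\,t}[\mathbf 1_{\G}(A,s)\,p_{A,s,t}]$. This function is at most the density of $P_\mu$, and $\E_{\U}p=\nu(\G)\ge1-2\eta$. By~\eqref{eq:kernel},
\[
\E_{\U}p^2\le\E_{\nu\otimes\nu}\big[\mathbf 1_{\G}(A,s)\,e^{K^2rq^2/2}\big].
\]
The event that $(A,s)\in\G$ and $|q|>\eta$ has probability at most $\beta$, by~\eqref{eq:caps} with $y=A's'$. So does the event in~\eqref{eq:frob}. Together these events contribute at most $2\beta e^{8K^2r}=2\eta$. Outside them the integrand is at most $e^{K^2\zeta/2}\,\mathbf 1\{\|W\|_F^2\le\eta r\}$, and~\eqref{eq:mgf} applies. Hence $\E_{\U}(p-1)^2\le CK^2\eta+6\eta$, and
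\[
\TV(P_\mu,\U)\le\E_{\U}(1-p)_+\le\sqrt{CK^2\eta+6\eta}.
\]
It remains to take $\eta$ to be a sufficiently small multiple of $K^{-2}$.
\end{proof}

\subsubsection{The Hard Matrices}\label{sec:hard}

Set
\[
r=\lfloor k/2\rfloor,\qquad\rho=20\epsilon,\qquad m=\lfloor Kr/\rho^2\rfloor .
\]
The constants are chosen in the following order. Lemma~\ref{lem:gap} fixes an absolute constant $K$. Theorem~\ref{thm:hide} then supplies $\alpha$ and $R$. Finally, we take $\epsilon_0\le1/60$ so small that $m/r$ exceeds $R$ and any other constant needed below.

Let $w_0,\dots,w_{L-1}\in\real^d$ be nonnegative integer vectors with $\|w_j\|=2^j$. They will be specified in Section~\ref{sec:finish}. Let $A_0,\dots,A_{L-1}$ be independent samples from $\U$. Given a level $\ell\in\{0,\dots,L-1\}$, we generate $B_0,\dots,B_\ell$ in one of two ways.
\begin{itemize}
\item In the \emph{null} case, they are further independent samples from $\U$.
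\item The \emph{planted} case is the same, except that $B_\ell$ is drawn from $P_{A_\ell,s,t}$ with fresh uniform $s,t\in T$.
\end{itemize}
Using Kronecker products, define the $dm\times r$ matrices
\[
H=\sum_{j>\ell}w_j\otimes A_j,\qquad F=\sum_{j\le\ell}w_j\otimes A_j,\qquad G=\sum_{j\le\ell}w_j\otimes B_j,
\]
and put
\[
X=[\,H+F,\ H+G\,],\qquad X_0=[\,F,\ G\,].
\]
The first half of $X$ does not depend on $\ell$, so Alice cannot tell which level matters. Let $a^2=\sum_{j\le\ell}4^j$ and $\tau=ma^2$.

\begin{lemma}\label{lem:gap}
If $K$ is a sufficiently large absolute constant, then for every $\ell$ the following hold.
\begin{enumerate}
\item In the null case, with probability at least $0.99$,
\[
\sigma_{2r}(X)^2\ge(1-\epsilon)\tau\quad\text{and}\quad\sigma_1(X_0)^2\le(1+\epsilon)\tau .
\]
\item In the planted case, with probability at least $0.49$,
\[
\sigma_{2r}(X)^2\le(1-4\epsilon)\tau\quad\text{and}\quad\sigma_1(X_0)^2\ge(1+4\epsilon)\tau .
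\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the bound $\sqrt{r/m}\le20\epsilon\sqrt{2/K}$, and the fact that $\sum_{j\in J}2^j\le2(\sum_{j\in J}4^j)^{1/2}$ for every set $J$ of levels.

\emph{Null case.} Let $h^2=\sum_{j>\ell}4^j$ and $Z=[H/h,\ F/a,\ G/a]$, omitting the first block if $\ell=L-1$. Recall that $(w_i\otimes A)^T(w_j\otimes A')=\langle w_i,w_j\rangle A^TA'$. Each $r\times r$ block of $Z^TZ-mI$ is thus a linear combination of matrices of the form $A^TA-mI$ or $A^TA'$, with $A,A'$ independent and uniform. The absolute values of the coefficients sum to at most $4$. By Lemma~\ref{lem:cov}, applied to $[A,A']$, each of these matrices has expected norm at most $C\sqrt{mr}$.

For large $K$, Markov's inequality now gives $\|Z^TZ-mI\|\le\epsilon m$ with probability at least $0.99$. On this event $\sigma_1(X_0)^2\le(1+\epsilon)\tau$, and for all $y,y'\in\real^r$,
\[
\|X(y,y')\|^2=\big\|Z\big(h(y+y'),\,ay,\,ay'\big)\big\|^2\ge(1-\epsilon)\tau\,(\|y\|^2+\|y'\|^2).
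\]

\emph{Planted case.} With probability at least $1/2$ we have $\langle s,t\rangle\ge0$. Condition on such a pair $s,t$, and set
\[
y=\frac{s+t}{\|s+t\|},\qquad\gamma=\frac{1+\langle s,t\rangle}2\in[1/2,1],\qquad Q_\pm=\tfrac12\|(F\pm G)y\|^2 .
\]
Then $\langle y,s\rangle=\langle y,t\rangle=\sqrt\gamma$. Testing with the unit vectors $(y,-y)/\sqrt2$ and $(y,y)/\sqrt2$ shows that $\sigma_{2r}(X)^2\le Q_-$ and $\sigma_1(X_0)^2\ge Q_+$.

For each row index $i$,
\[
\E[(A_\ell y)_i(B_\ell y)_i]=\rho\gamma,\qquad\E[(B_\ell y)_i^2]=1+\rho^2(\gamma-1/r).
\]
All the other variables $(A_jy)_i$ and $(B_jy)_i$ have second moment $1$, and all other pairs among them are orthogonal. Thus
\[
\E Q_\pm=\tau+m4^\ell\big(\pm\rho\gamma+\tfrac12\rho^2(\gamma-1/r)\big).
\]
Since $\rho\le1/3$ and $m4^\ell\ge3\tau/4$, we get $\pm(\E Q_\pm-\tau)\ge\rho\tau/4=5\epsilon\tau$.

The variable $Q_\pm$ is the sum over $i$ of the $m$ independent terms
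\[
\tfrac12\Big\|\sum_{j\le\ell}\big((A_jy)_i\pm(B_jy)_i\big)w_j\Big\|^2 .
\]
Every $(A_jy)_i$ and $(B_jy)_i$ has fourth moment at most $C$. For $(B_\ell y)_i$, this holds because it equals $\rho\sqrt\gamma\,(A_\ell s)_i$ plus a sum of terms that, given $A_\ell$, are independent, centered and bounded by $2|y_1|,\dots,2|y_r|$. By Minkowski's inequality, each of the $m$ terms has second moment at most $Ca^4$. The standard deviation of $Q_\pm$ is therefore at most $C\tau/\sqrt m$. For large $K$, Chebyshev's inequality puts both $Q_+$ and $Q_-$ within $\epsilon\tau$ of their means with probability at least $0.99$.
\end{proof}

Next we show that a short message leaves some level hidden.

\begin{lemma}\label{lem:level}
Let $\Pi$ be a string of $S\le\alpha Lmr/1000$ bits computed from $A_0,\dots,A_{L-1}$ and $\omega$. Then there is a level $\ell$ for which the null and planted laws of
\[
(\omega,\ \Pi,\ A_{\ell+1},\dots,A_{L-1},\ B_0,\dots,B_\ell)
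\]
are within total variation distance $0.03$.
\end{lemma}

\begin{proof}
By the chain rule, $\sum_\ell I(A_\ell;\Pi\mid\omega,A_{>\ell})\le S$. Fix $\ell$ for which the summand is at most $S/L$. Let $\mu$ be the conditional law of $A_\ell$ given $(\omega,\Pi,A_{>\ell})$. Since $A_\ell$ is uniform and independent of $(\omega,A_{>\ell})$, we have $\E D(\mu\|\U)\le S/L$. Given $(\omega,\Pi,A_{>\ell})$, the matrix $B_\ell$ has law $\U$ in the null case and $P_\mu$ in the planted case. The other $B_j$ are independent of all these variables. So it suffices to show that $\E\,\TV(P_\mu,\U)\le0.03$.

Call $A$ \emph{bad} if $\mu(A)>e^{\alpha mr/2}\,\U(A)$ or $\|A\|>2\sqrt m$, and let $b$ be the $\mu$-measure of the bad matrices. Because $x\log(1/x)\le1$, the positive part of $\log(\mu/\U)$ has $\mu$-mean at most $D(\mu\|\U)+1$. By Markov's inequality and Lemma~\ref{lem:cov},
\[
\E b\le\frac{2(S/L+1)}{\alpha mr}+\U(\|A\|>2\sqrt m)\le0.002+\frac2{\alpha mr}+C\sqrt{r/m}\le0.01,
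\]
where the last step holds because $m/r$ is large.

If $b\le1/2$, condition $\mu$ on the matrices that are not bad. The resulting law is at distance $b$ from $\mu$ and has density at most $2e^{\alpha mr/2}\le e^{\alpha mr}$ with respect to $\U$. Theorem~\ref{thm:hide} then gives $\TV(P_\mu,\U)\le0.01+b$. Hence $\TV(P_\mu,\U)\le0.01+2b$ for every value of $b$, and we finish by taking expectations.
\end{proof}

\subsubsection{Proof of Statements 1 and 2}\label{sec:finish}

Taking the median of a constant number of independent runs, we may assume that the protocol succeeds with probability at least $0.99$. This changes $S$ by a constant factor. We take the constant $C$ in the theorem large enough that $N\ge2m$, and we pad matrices with zero rows as needed.

We begin with Statement~2. Give Alice $H+F$ and Bob $H+G$. If $k$ is odd, give Bob one more column, equal to $(\sum_jw_j)\otimes\mathbf 1_m$ on $dm$ new rows and zero elsewhere. It is orthogonal to the other columns, and its squared norm is at least $\tau$ because the $w_j$ are nonnegative. In either case, the bounds on $\sigma_{2r}(X)$ in Lemma~\ref{lem:gap} hold for $\sigma_k$ of the input.

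Suppose that $S\le\alpha Lmr/1000$, and take $\ell$ from Lemma~\ref{lem:level}. Let Bob declare ``planted'' if his squared estimate is below $(1-2\epsilon)\tau$. Since
\[
(1+\epsilon)(1-4\epsilon)<1-2\epsilon<(1-\epsilon)^2,
\]
he does so with probability at most $0.02$ in the null case and at least $0.48$ in the planted case. His decision is a function of the tuple in Lemma~\ref{lem:level}, so this is a contradiction. Therefore
\begin{equation}\label{eq:SL}
S>\alpha Lmr/1000\ge cLk^2/\epsilon^2 .
\end{equation}

We use two choices of the vectors $w_j$.
\begin{itemize}
\item Take $d=1$, $w_j=2^j$ and $L=L_1=\lfloor\log_2(M+1)\rfloor$. The entries have magnitude at most $2^L-1\le M$, and at most $2m$ rows are used.
\item Take the $w_j$ to be indicator vectors of disjoint sets of sizes $4^j$, so that $d=(4^L-1)/3$. The entries lie in $\{-1,0,1\}$. Let $L=L_2$ be the largest value with $2dm\le N$.
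\end{itemize}
Both $L_1$ and $L_2$ are at least $1$. Moreover $\log M\le CL_1$, $\log(N/m)\le CL_2$ and $m\le Ck/\epsilon^2$. Hence $\max\{L_1,L_2\}\ge c\log(MN\epsilon^2/k)$, and~\eqref{eq:SL} proves Statement~2.

For Statement~1, take $L=d=1$, so that $X=X_0=[A_0,B_0]$. Append a zero column if $k$ is odd. Since $(1+\epsilon)^2<(1-\epsilon)(1+4\epsilon)$, an $\epsilon$-accurate estimate of $\sigma_1(X_0)$ also separates the two cases of Lemma~\ref{lem:gap}. The same argument gives~\eqref{eq:SL} with $L=1$. \qed

\subsection{Proof of Theorem~\ref{thm:interactive}}\label{sec:proof2}

In this proof, half of the sensors jointly observe a hidden signal and the other half are very weakly correlated with it. Let $r=\lfloor k/2\rfloor$ and $r'=k-r$, and let $J$ be the set of the last $r$ sensors. Let $u\in\real^k$ equal $1/\sqrt{r'}$ outside $J$ and $0$ on $J$. Regard each $s\in T$ as a vector in $\real^k$ supported on $J$. Put
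\[
\theta=100\epsilon\le1/10,\qquad g=(u+\theta s)/2 .
\]
Under the law $P_s$, draw $z\in\{\pm1\}^m$ uniformly. Then draw the entries of $X\in\{\pm1\}^{m\times k}$ independently, with $\E[X\mid z]=zg^T$. The law $Q$ is defined in the same way with $g=u/2$. We write $x_j$ for the $j$th column of $X$. The number of rows $m$ is arbitrary for now.

We rely on the following inequalities.

\begin{lemma}[{\cite[inequality (10) and Lemma 1]{HLPS}, \cite{LCV}}]\label{lem:hlps}
Let $\pi_\rho$ be the law of two unbiased signs with correlation $\rho\in[-1,1]$.
\begin{enumerate}
\item Let two parties hold $z$ and $x$, with i.i.d.\ coordinate pairs of law $\pi_\rho$. Let $\Pi$ be the transcript of any interactive protocol between them, with private randomness allowed, and let $P^\rho_{z,\Pi}$ be the law of $(z,\Pi)$. Then $D(P^\rho_{z,\Pi}\|P^0_{z,\Pi})\le\rho^2I(\Pi;z,x)$, where the information is computed at correlation $\rho$.
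\item Let a pair of signs $(z,x)$ have a law of the form $f_1(z)f_2(x)\pi_\rho(z,x)$. If $V$ is independent of $z$ given $x$, then $I(V;z)\le\rho^2I(V;x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:board}
Let $\Pi$ be the final board of an interactive protocol that writes at most $S$ bits. For every $s\in T$, the relative entropy of the law of $(\omega,\Pi)$ under $P_s$ with respect to its law under $Q$ is at most $\theta^2S/(2r)$.
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed $\omega$. Write $P=P_s$, and compute all mutual informations under $P$.

We first show that the board reveals little about $z$. Fix a row index $i$, let $X_i$ be that row, and let $z_{-i}$ be the other coordinates of $z$. Condition on $z_{-i}$ and on the board just before a sensor $j$ writes a bit $V$. The inputs consistent with a given board form a product set, and the entries of $X$ are independent given $z$. So the conditional law of $(z_i,X_{ij})$ has the form in part~2 of Lemma~\ref{lem:hlps}, with $\rho=g_j$, and $V$ is independent of $z_i$ given $X_{ij}$. Since $g_j^2\le1/(4r)$, under this conditioning
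\[
I(V;z_i)\le\frac1{4r}I(V;X_{ij})\le\frac1{4r}I(V;z_i,X_i).
\]
Averaging, and summing over the steps of the protocol, gives
\[
I(\Pi;z_i\mid z_{-i})\le\frac1{4r}\big(I(\Pi;z_i\mid z_{-i})+I(\Pi;X_i\mid z)\big).
\]
The $z_i$ are independent, and the rows are independent given $z$. Hence
\begin{equation}\label{eq:z}
I(\Pi;z)\le\sum_iI(\Pi;z_i\mid z_{-i})\le\frac1{4r-1}\sum_iI(\Pi;X_i\mid z)\le\frac{I(\Pi;X\mid z)}{4r-1}\le\frac Sr .
\end{equation}

Now let $P^j$ be obtained from $P$ by setting only $g_j$ to zero. Given $z$, the probability of a transcript is a product with one factor for each sensor. Replacing $P$ by $P^j$ changes only the $j$th factor, and replacing $P$ by $Q$ makes this change for every $j\in J$. The log-likelihood ratios therefore add, so
\[
D(P_{z,\Pi}\|Q_{z,\Pi})=\sum_{j\in J}D(P_{z,\Pi}\|P^j_{z,\Pi}).
\]
A party holding $z$ can simulate all sensors other than $j$ using private randomness. By part~1 of Lemma~\ref{lem:hlps}, the $j$th term is at most
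\[
\frac{\theta^2}{4r}\big(I(\Pi;z)+I(\Pi;x_j\mid z)\big).
\]
The columns are independent given $z$, so $\sum_jI(\Pi;x_j\mid z)\le S$. With~\eqref{eq:z}, the $r$ terms sum to at most $\theta^2S/(2r)$. Discarding $z$ cannot increase the relative entropy.
\end{proof}

Under $P_s$ and under $Q$, the rows of $X$ are i.i.d.\ with second moment matrix
\[
\Sigma=I+gg^T-\mathrm{diag}(g_1^2,\dots,g_k^2).
\]
Given $z_i$, row $i$ is $z_ig$ plus a vector of independent, centered, bounded entries. Its subgaussian norm is thus $O(1)$, and Lemma~\ref{lem:cov} applies. The plane spanned by $u$ and $s$ is invariant under $\Sigma$, and $\Sigma\preceq I$ on its orthogonal complement. Under $P_s$, the restriction of $\Sigma$ to this plane is
\begin{equation}\label{eq:plane}
I+\frac14\begin{pmatrix}1-1/r'&\theta\\ \theta&\theta^2(1-1/r)\end{pmatrix}.
\end{equation}
Under $Q$ the same formula holds with $\theta=0$.

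\subsubsection{Proof of Statement 1}

Take $m=N$, choose $s\in T$ uniformly, and draw $X$ from $P_s$. The second summand in~\eqref{eq:plane} has negative determinant, and its upper left entry is at least $1/8$. So the largest eigenvalue of $\Sigma$ is at least $9/8$, and all the others are at most $1$. The leading eigenvector is $v^*=u\cos\varphi+s\sin\varphi$, where $0<\varphi<\pi/4$ and $\tan2\varphi\ge2\theta$. In particular $\sin\varphi\ge\theta/2$.

By Lemma~\ref{lem:cov}, $\|X^TX/m-\Sigma\|\le\epsilon$ with probability at least $0.99$. On this event $\sigma_1^2\ge1.1\,\sigma_2^2$. The Davis--Kahan theorem, in the form of~\cite{YWS}, bounds the distance between the leading eigenvectors, up to sign, by $2^{3/2}$ times the norm of the perturbation divided by the gap of $\Sigma$. This is at most $23\epsilon$. Thus, with probability at least $0.6$, the output is within $24\epsilon$ of $\pm v^*$.

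Orient the output so that its inner product with $u$ is nonnegative, and estimate $s$ from the signs of its coordinates in $J$. Each wrong sign contributes at least $\theta^2/(4r)$ to the squared distance from $v^*$. On the event above, at most $4r(24\epsilon/\theta)^2\le r/4$ signs are wrong. A fixed guess does this well with probability at most $e^{-r/8}$, by Hoeffding's inequality. Fano's inequality gives
\[
I(s;\omega,\Pi)\ge0.6\,r/8-\log2\ge cr,
\]
because $k$ is large. Since $Q$ does not depend on $s$, Lemma~\ref{lem:board} bounds the same information by $\theta^2S/(2r)$. Hence $S\ge ck^2/\epsilon^2$. \qed

\subsubsection{Proof of Statement 2}

Let $s$ have all signs positive. Let $m$ be the largest multiple of $k$ with $m+m/k\le N$. Draw $m$ rows from $P_s$ or from $Q$, append $m/k$ rows of ones, and pad with zero rows. The added rows are fixed, so Lemma~\ref{lem:board} still applies.

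Let $\lambda$ be the largest eigenvalue of $\Sigma+\mathbf 1\mathbf 1^T/k$, which is at most $3$ under either law. By Lemma~\ref{lem:cov}, $|\sigma_1^2/m-\lambda|\le\epsilon$ with probability at least $1-\delta$. The protocol therefore determines $\lambda$ to within $5\epsilon$ with probability at least $1-2\delta$.

The vector $\mathbf 1$ lies in the plane of $u$ and $s$. Under $Q$, the restriction of $\Sigma+\mathbf 1\mathbf 1^T/k$ to this plane has off-diagonal entry $\sqrt{rr'}/k\ge0.4$, and its diagonal entries differ by at most $1/2$. Its leading unit eigenvector $y_1u+y_2s$ has eigenvalue $\lambda$ and satisfies
\[
2y_1y_2\ge\frac{0.8}{\sqrt{0.5^2+0.8^2}}\ge0.8 .
\]
Using it as a test vector in~\eqref{eq:plane}, we see that passing from $Q$ to $P_s$ increases $\lambda$ by at least $\theta y_1y_2/2\ge20\epsilon$.

So the board distinguishes $P_s$ from $Q$ with both error probabilities at most $2\delta$. By data processing, the relative entropy in Lemma~\ref{lem:board} is at least
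\[
(1-2\delta)\log\frac1{2\delta}-\log2\ge c\log(1/\delta).
\]
Hence $S\ge ck\log(1/\delta)/\epsilon^2$. \qed

\section{Application to Spectral Analysis of Streaming Matrices}

Since the sketch $\Phi X$ is linear, it can be maintained while the entries of $X$ are updated. For an $N\times k$ matrix whose entries stay in $[-M,M]$, it occupies $O(k^2\epsilon^{-2}\log(MN))$ bits, not counting the random bits. One might hope to use less memory when the data are never revised, because an algorithm then has no need to be linear. We show that for $\sigma_k$ this saves at most a constant factor when $MN\ge(k/\epsilon^2)^2$.

\begin{corollary}
Let $k,\epsilon,M,N$ be as in Theorem~\ref{thm:oneway}. Consider a one-pass algorithm for $N\times k$ integer matrices with entries in $[-M,M]$. It has free access to random bits and must give an $\epsilon$-accurate estimate with probability at least $2/3$.
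\begin{enumerate}
\item (No deletions) Suppose each entry arrives once, column by column. Then the algorithm needs $\Omega(k^2/\epsilon^2)$ bits of memory for $\sigma_1$, and $\Omega(k^2\epsilon^{-2}\log(MN\epsilon^2/k))$ bits for $\sigma_k$.
\item (Turnstile updates) Suppose each entry may receive two additive updates, in any order, while staying in $[-M,M]$. Then the algorithm needs $\Omega(k^2\epsilon^{-2}\log(MN\epsilon^2/k))$ bits for $\sigma_1$ as well.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, Alice runs the algorithm on her columns and sends its memory to Bob, who finishes the stream. Theorem~\ref{thm:oneway} applies.

For the second, use the matrices of Section~\ref{sec:hard}. Alice inserts $H+F$ into the first $r$ columns and sends the memory. Bob subtracts $H$ from those columns and inserts $G$ into the next $r$, which leaves $X_0$ padded with zeros. He needs only the tuple in Lemma~\ref{lem:level} to do so. By Lemma~\ref{lem:gap}, an estimate of $\sigma_1(X_0)$ separates the null and planted cases. As in Section~\ref{sec:finish}, we obtain~\eqref{eq:SL} for both choices of the vectors $w_j$.
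\end{proof}

For long streams with large entries, a bound like the second statement may also be reachable from~\cite{LW} through the transfer theorems of~\cite{GLWYZ,JLY}. The proof here needs only two updates per entry and allows $M=1$.

\section{Conclusion}

For small $\epsilon$, $N\ge Ck/\epsilon^2$ and $MN\ge(k/\epsilon^2)^2$, the one-round cost of estimating the singular values of a rank-$k$ matrix to relative error is $\Theta(k\epsilon^{-2}\log(MN))$ bits per sensor. In this range, no choice of encoder, quantizer or decoder improves on the sketched SVD by more than a constant factor. For the leading singular vector of a matrix with $k$ columns and entries in $\{-1,0,1\}$, unlimited interaction improves on it by at most a factor $O(\log N)$.

Two questions remain. When $MN$ is close to $k/\epsilon^2$, our upper and lower bounds can differ in the logarithmic factor. Also, our interactive bound for singular values reaches $k^2/\epsilon^2$ only at failure probability $e^{-\Omega(k)}$. We do not know whether that many bits are necessary for interactive protocols with constant failure probability.

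\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{STOC}, 2007.

\bibitem{GPW} A. C. Gilbert, J. Y. Park, and M. B. Wakin. Sketched SVD: Recovering spectral features from compressive measurements. arXiv:1211.0361, 2012.

\bibitem{GLWYZ} E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: Optimal lower bounds and adversarial robustness. In \emph{STOC}, 2025.

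\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019. Numbering follows arXiv:1901.09100.

\bibitem{JLY} C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

\bibitem{KNW} D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{SODA}, 2010.

\bibitem{LW} Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In \emph{APPROX/RANDOM}, 2016.

\bibitem{LCV} J. Liu, P. Cuff, and S. Verd\'u. Secret key generation with limited interaction. \emph{IEEE Transactions on Information Theory}, 63(11), 2017.

\bibitem{NN} J. Nelson and H. L. Nguyen. Lower bounds for oblivious subspace embeddings. In \emph{ICALP}, 2014.

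\bibitem{RYA} M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{WZ} D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.

\bibitem{Y} L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

\bibitem{YWS} Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102(2), 2015.

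\end{thebibliography}

\end{document}
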